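\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\OPA}{{\sf OPA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Noise That Pays Its Way: Fast Private Rates for Convex Log-Losses\\ by Averaging Checkpoint Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The checkpoints of differentially private stochastic gradient descent (DP-SGD) can be aggregated at no privacy cost. Averaging their \emph{weights} is known to save a logarithmic factor in the standard convex risk bound. We show that averaging their \emph{predictions} can save a polynomial factor. Take any probabilistic model with $p$ parameters whose log-loss is convex and $L$-Lipschitz in the parameters, and $n$ samples from any distribution. Run ordinary $\rho$-zCDP gradient descent with a suitable constant step size and noise level, and average the predicted probabilities of all checkpoints. Against any model within distance $B$ of the initialization, the expected excess population risk is
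\[O\!\left(\frac{LB\sqrt p}{n\sqrt\rho}+\frac{(p+LB\sqrt p)\log n}{n}\right).\]
The $1/\sqrt n$ term of private convex optimization is absent, although it is unavoidable for every weight aggregate, already in two-dimensional logistic regression with $B=\Theta(\log n)$. For logistic regression with $B\le\sqrt p$ and large $n$, the bound is optimal among all private predictors, up to the factor $\log n$ on the non-private term. The noise is needed: noiseless gradient descent with the same averaging has worst-case excess risk $\Omega(n^{-2/3})$. The main step is a dimension-free inequality for smooth convex losses. With enough noise and small enough steps, the averaged prediction on any unseen example is as good in expectation, up to a step-size term, as the average checkpoint of a run that was \emph{trained on that example}. It requires no strong convexity, burn-in or mixing.
\end{abstract}

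\section{Introduction}\label{sec:intro}

A trained model can reveal which records it was trained on~\cite{Shokri}. The usual protection is differentially private stochastic gradient descent (DP-SGD)~\cite{SCS,BST,Abadi}, which adds Gaussian noise to every update. Its standard privacy analysis covers the entire trajectory, so any function of the intermediate checkpoints is as private as the final model.

Building on De et al.~\cite{De}, Shejwalkar et al.~\cite{Scraps} studied what these checkpoints are good for. They found that aggregating checkpoints improves accuracy, and they proposed the variation among checkpoints as a measure of the uncertainty caused by the noise. Their accuracy theorem concerns averages of weights. It uses~\cite{SZ} to remove a factor $\log n$ from the bound for the last iterate, a factor that special step sizes also remove~\cite{JNN}. They also tested \emph{output predictions averaging} (OPA), which averages the probabilities that the checkpoints predict. OPA gave their largest gain on a conversion-rate task trained with the logistic loss, but it came with no accuracy theorem. This leaves a basic question: can the checkpoints of one private run be worth polynomially more than any single model?

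\mypar{Summary of results}
They can, for convex Lipschitz log-losses and in expected risk. We prove that OPA turns a $1/\sqrt n$ rate into a $(\log n)/n$ rate without any change to the update rule. The explanation joins the two subjects of~\cite{Scraps}. The spread of the checkpoints on a test example bounds how much the run would gain from training on that example. The same spread is what averaging predictions wins back. With enough noise the second amount covers the first.

\mypar{Fast rates from prediction averaging (Section~\ref{sec:rates})}
For convex $L$-Lipschitz losses on a ball of radius $B$ in $\R^p$, the optimal excess population risk of a single $(\eps,\delta)$-private model is of order $LB(1/\sqrt n+\sqrt p/(n\eps))$, up to the dependence on $\delta$~\cite{BFTT}. The $1/\sqrt n$ behavior persists for logistic regression once $B$ is of order $\log n$~\cite{HKL}. Without privacy it can be avoided by \emph{improper} methods, which predict outside the model class. For logistic regression, sequential Bayesian mixtures achieve $O(p\log(Bn)/n)$~\cite{KN,Foster,DCZ}, and other fast rates come from methods that solve a new optimization problem for each test point~\cite{MG,JGR}. In particular, Mourtada and Ga\"iffas~\cite{MG} obtain $O((p+B^2)/n)$. These works give no privacy guarantee.

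Theorem~\ref{thm:main} obtains the rate in the abstract for every convex Lipschitz log-loss, by post-processing ordinary private gradient descent. The model may be misspecified, and the loss need not have any curvature. For smooth losses the result extends to minibatches. If the problem is also unconstrained, $p$ can be replaced by an effective dimension (Theorem~\ref{thm:general}). Theorem~\ref{thm:lower} gives three lower bounds on specific models: for weight aggregates, for OPA without noise, and for arbitrary private predictors. The first and third use known techniques, and serve to show what the upper bound achieves.

\mypar{Checkpoint spread bounds memorization (Section~\ref{sec:spread})}
The closest earlier result is due to H{\o}gsgaard, Rebeschini and Wegel~\cite{HRW}. They consider exponential weights at a high constant temperature, over a finite dictionary and with a bounded, Lipschitz, strongly convex loss. They show that the aggregate computed without an example does as well on it as a random model drawn with it. We use a leave-one-out inequality of this form in the same way. Their proof rests on the explicit formula for the Gibbs distribution. So do the related identities that express the generalization gap through a posterior variance~\cite{Watanabe} or a symmetrized KL divergence~\cite{Aminian}.

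The checkpoints of DP-SGD have no such formula. The algorithm takes discrete steps on random batches, and it need not approach a stationary distribution. Theorem~\ref{thm:spread} proves the leave-one-out inequality for these checkpoints directly, for smooth convex Lipschitz losses under explicit conditions on the noise and the step size. The price of dropping equilibrium is one logarithm of the number of steps in the noise condition. The proof uses the shifted couplings known from Harnack inequalities and privacy amplification by iteration~\cite{ATW,FMTT,BSA}. We bound the cost of the shift by the very loss gap that we want to control, and then solve the resulting inequality.

\mypar{Scope}
All our risk bounds hold in expectation. A mixture can have negative excess risk, so high-probability bounds do not follow automatically~\cite{Audibert}, and we claim none. We average over the whole run, assume that clipping is inactive, and do not treat non-convex models or correlated noise. The constants are explicit but large.

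\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Learning with the Log-Loss}

An example is a pair $z=(x,y)$. A model with parameter $\theta\in\R^p$ assigns probability (or density) $f_\theta(y|x)$ to the label, and incurs the loss $\ell(\theta;z)=-\log f_\theta(y|x)$. \textbf{Throughout, $\ell(\cdot;z)$ is convex and $L$-Lipschitz on $\R^p$ for every $z$.} Norms are Euclidean. We call the loss $M$-smooth if its gradient is $M$-Lipschitz. Examples include softmax regression, conditional random fields and exponential families with bounded features. By \emph{logistic regression} we mean $\ell(\theta;z)=\log(1+e^{-y\langle\theta,x\rangle})$ with $y\in\{\pm1\}$ and $\|x\|\le1$, so that $L=1$ and $M=1/4$.

The dataset $D=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $P$, about which we assume only that $\E|\ell(0;z)|<\infty$. We write $\calL(\theta;D)$ for the average loss on $D$ and $\calL(\theta;P)$ for the population risk. For any conditional distribution $f$ we put $\calL(f;P)=\E[-\log f(y|x)]$.

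\subsection{Differentially Private Gradient Descent}

An algorithm is $\rho$-zCDP~\cite{BS} if, for all datasets that differ in one example and all orders $\lambda>1$, the R\'enyi divergence of order $\lambda$ between its output distributions is at most $\rho\lambda$.

\begin{algorithm}[h]
\caption{DP-SGD (called DP-GD when $q=1$)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} dataset $D$, closed convex set $\calC\subseteq\R^p$, fixed $\theta_0\in\calC$, number of checkpoints $T\ge2$, per-example step size $h>0$, sampling rate $q\in(0,1]$, noise level $\sigma$.
\FOR{$t=0$ \textbf{to} $T-2$}
\STATE Put each index in the batch $S_t$ independently with probability $q$, and draw $\xi_t\sim\calN(0,I_p)$.
\STATE $\theta_{t+1}\leftarrow\Pi_\calC\big(\theta_t-h\sum_{i\in S_t}\nabla\ell(\theta_t;z_i)+\sigma\xi_t\big)$.
\ENDFOR
\STATE \textbf{Return} $\theta_0,\dots,\theta_{T-1}$.
\end{algorithmic}
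\end{algorithm}

Here $\Pi_\calC$ is the Euclidean projection, and $\nabla\ell$ is a subgradient if the loss is not smooth. The usual learning rate is $hqn$. Clipping at norm $L$ would have no effect. For $\sigma>0$ we define
\begin{equation}\label{eq:params}
\mu=\frac{qhL\sqrt T}{\sigma},\qquad \gamma=\frac{qh}{\sigma^2},\qquad H=\sum_{j=1}^T\frac1j\le1+\log T .
\end{equation}
The parameter $\gamma$ plays the role of an inverse temperature per example, and $\mu$ measures privacy. If $q=1$, each step is a Gaussian mechanism with sensitivity $2hL$, so the list of all checkpoints is $2\mu^2$-zCDP~\cite{BS}. For general $q$, there are absolute constants $c_1,c_2$ such that the list is $(\eps,\delta)$-DP, with respect to adding or removing an example, whenever $\eps<c_1q^2T$ and $c_2\mu\sqrt{\log(1/\delta)}\le\eps$~\cite[Theorem 1]{Abadi}.

\subsection{Checkpoint Aggregates}

A \emph{weight aggregate} maps the checkpoints to one parameter vector. The last iterate, tail averages and exponential moving averages are examples. OPA over the whole run instead predicts with
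\[f^\OPA(y|x)=\frac1T\sum_{t=0}^{T-1}f_{\theta_t}(y|x),\qquad\text{whose loss is}\qquad \ell^\OPA(z)=-\log\Big(\frac1T\sum_{t=0}^{T-1}e^{-\ell(\theta_t;z)}\Big).\]
Our upper bounds use only this last expression. They never use that $e^{-\ell}$ is normalized.

Let $\psi(u)=\log\cosh(u/2)$, and define the \emph{spread} of the checkpoints at $z$ by
\[J(z)=\frac1{T^2}\sum_{r,t=0}^{T-1}\psi\big(\ell(\theta_t;z)-\ell(\theta_r;z)\big).\]
Since $\psi(u)\le u^2/8$, the spread is at most a quarter of the empirical variance of the numbers $\ell(\theta_t;z)$. We have $-\log\frac{e^{-u}+e^{-v}}2=\frac{u+v}2-\psi(u-v)$. Averaging this over all pairs of checkpoints and using convexity of $-\log$ gives
\begin{equation}\label{eq:jensen}
\ell^\OPA(z)\le\frac1T\sum_{t=0}^{T-1}\ell(\theta_t;z)-J(z).
\end{equation}
The right side of~\eqref{eq:jensen} is exactly the mean loss of averaging the predictions of \emph{two} checkpoints chosen independently and uniformly. We always bound this right side, so our upper bounds also hold for that cheaper predictor.

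\section{Using Prediction Averaging to Obtain Fast Private Rates}\label{sec:rates}

\subsection{Excess Population Risk of OPA}

We first state the result under the assumptions of the accuracy theorem of~\cite{Scraps}: convex Lipschitz losses and full batches.

\begin{thm}\label{thm:main}
Let $n\ge2$ and $\rho,B>0$. There are $T\le n^4$, $h$ and $\sigma$, depending only on $(n,p,L,B,\rho)$, with the following properties. DP-GD is $\rho$-zCDP when all its checkpoints are released. For every $P$ and every $\theta^*\in\calC$ with $\|\theta^*-\theta_0\|\le B$,
\[\E\big[\calL(f^\OPA;P)\big]-\calL(\theta^*;P)\le C\left(\frac{LB\sqrt p}{n\sqrt\rho}+\frac{(p+LB\sqrt p)\log n}{n}\right),\]
where $C$ is an absolute constant and the expectation is over the data and the noise.
\end{thm}

The proof is in Appendix~\ref{app:rates}. The hyperparameters are the usual ones for minimizing the \emph{empirical} risk bound, except that $\mu$ is capped. If the privacy budget is large, the run therefore uses more noise than privacy requires. The large value of $T$ serves only to handle non-smooth losses. For $M$-smooth losses, Theorem~\ref{thm:general} allows any expected batch size $qn\ge1$ and needs $\widetilde O(1+n^2/p+nMB/(L\sqrt p))$ steps, with $\log T$ in place of $\log n$.

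\subsection{Limits of Weight Aggregates, Noiseless Runs and Private Predictors}

\begin{thm}\label{thm:lower}
In (a) and (c), excess risk is measured against the best $\theta$ with $\|\theta\|\le B$.
\begin{enumerate}[(a)]
\item \textbf{Single models.} Consider logistic regression with $p=2$ and $36\max\{4,\log n\}\le B\le36n$. For every algorithm that outputs a vector in $\R^2$, private or not, some $P$ forces expected excess risk at least $\frac1{960}\sqrt{B/n}$.
\item \textbf{OPA without noise.} There is a three-class model with $p=1$, $L=2$ and $M=1$, and an absolute constant $c>0$, for which the following holds. Run Algorithm~\ref{alg} with $\calC=[-1,1]$, $\theta_0=0$, $q=1$ and $\sigma=0$. For all $n$, $T$ and learning rates $hn\le1$, some $P$ gives $\E[\calL(f^\OPA;P)]-\min_{\theta\in\calC}\calL(\theta;P)\ge c\,n^{-2/3}$.
\item \textbf{All private predictors.} Consider logistic regression with $B\le\sqrt p$. For every $\rho$-zCDP algorithm that outputs an arbitrary conditional distribution, some $P$ forces expected excess risk at least
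\[\frac1{50}\min\left\{\frac{B^2}p,\ \max\Big\{\frac pn,\ \frac{B\sqrt p}{n\sqrt\rho}\Big\}\right\}.\]
\end{enumerate}
\end{thm}

Part (a) is a version of the lower bound of Hazan, Koren and Levy~\cite{HKL}. We include a short proof that allows outputs of any norm. Part (c) uses the private Assouad method~\cite{ASZ}. All three proofs are in Appendix~\ref{app:lower}.

To compare the bounds, take logistic regression with $p=2$, $\rho=1$ and $B=36\log n$, for large $n$. \textbf{Every weight aggregate has worst-case expected excess risk $\Omega(\sqrt{(\log n)/n})$, whereas OPA over one private run achieves $O((\log^2n)/n)$.} The lower bound also covers methods that train over weight aggregates, since they too output one vector. In the model of part (b), adding the noise for $\rho=1$ improves OPA from $\Omega(n^{-2/3})$ to $O((\log n)/n)$. Finally, whenever the minimum in part (c) is not $B^2/p$, the private term of Theorem~\ref{thm:main} is optimal up to a constant and the other term is optimal up to $\log n$.

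\section{Bounding Memorization by the Spread of the Checkpoints}\label{sec:spread}

This section makes no distributional assumption. Fix a dataset $D$ and one more example $z$. Let $\theta_t$ be the run on $D$, and let $\theta_t^+$ be the run on $D^+=(D,z)$ with the same parameters. We couple the two runs by
\begin{equation}\label{eq:plus}
\theta^+_0=\theta_0,\qquad\theta^+_{t+1}=\Pi_\calC\Big(\theta^+_t-h\sum_{i\in S_t}\nabla\ell(\theta^+_t;z_i)-hI_t\nabla\ell(\theta_t^+;z)+\sigma\xi_t\Big),
\end{equation}
where the $I_t$ are independent Bernoulli$(q)$ variables. The second run appears only in the analysis. In the spirit of~\cite{Feldman}, we call $\E[\ell(\theta_t;z)-\ell(\theta_t^+;z)]$ the \emph{memorization} of $z$ at time $t$.

\subsection{A Leave-One-Out Inequality for DP-SGD}

Let $b_*=\min\{n,\max\{6qn,\log_2(3nT^2)\}\}$. This is a high-probability bound on the batch size.

\begin{thm}\label{thm:spread}
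Suppose that the loss is $M$-smooth and $\sigma>0$. Fix any $D$ and $z$.
\begin{enumerate}[(a)]
\item Fix any batches with $hM|S_t|\le1$ for all $t$. If $\mu H\le1/16$, then
\[\frac1T\sum_{t=0}^{T-1}\E\big[\ell(\theta_t;z)-\ell(\theta_t^+;z)\big]\le4000\,(\gamma+\mu)H\cdot\E[J(z)]+\frac{hL^2}2 .\]
\item Let the batches be random as in Algorithm~\ref{alg}. If $hMb_*\le1$ and $(\gamma+\mu)H\le1/4000$, then
\[\E\big[\ell^\OPA(z)\big]\le\frac1T\sum_{t=0}^{T-1}\E\big[\ell(\theta^+_t;z)\big]+\frac32hL^2 .\]
\end{enumerate}
\end{thm}

The left side of (b) is a test loss, and the right side is a training loss. \textbf{Under these conditions, prediction averaging cancels the expected generalization gap of DP-SGD, up to a step-size term and in every dimension.} Theorem~\ref{thm:main} then only needs a bound on the training loss.

\subsubsection{Proof Intuition}

We steer the run on $D$ toward the run on $D^+$ by shifting its noise, so that the two meet at time $t$. Let $K_t$ be the relative entropy cost of the shift. Ignoring time indices and constants, two inequalities hold:
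\[\text{memorization}\lesssim\sqrt{K\cdot\text{variance of the loss}},\qquad K\lesssim\gamma H\cdot\text{memorization}.\]
The first is a change of measure. The second comes from convexity. Apart from a step-size term, the gradient of $z$ can push the two runs apart only to the extent that one of them already fits $z$ better. Together they bound memorization by $\gamma H$ times the variance. A worst-case privacy bound on $K$ would leave the \emph{square root} of the variance, which the gain in~\eqref{eq:jensen} cannot absorb.

The variance here is taken across independent runs, while OPA sees only one run. We close this gap by showing that checkpoints at times $r<t$ have correlation at most $\sqrt{r/t}$. A constant fraction of the variance is therefore visible within a single run, whether or not it has mixed. Lastly, $\psi$ grows only linearly at infinity, and Gaussian isoperimetry handles the large fluctuations. Appendix~\ref{app:spread} gives the full proof.

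\mypar{Remark}
\begin{itemize}
\item Part (a) holds for any smooth convex Lipschitz loss. It gives the checkpoint variance estimator of~\cite{Scraps} a second meaning. Applied to the loss at $z$ over the whole run, its expectation bounds the average memorization of $z$.
\item Suppose that a loss is $\kappa$-exp-concave in the \emph{prediction}, and convex and Lipschitz in $\theta$. The averaged prediction then has loss at most $-\frac1\kappa\log\frac1T\sum_te^{-\kappa\ell(\theta_t;z)}$. Applying Theorem~\ref{thm:main} to $\kappa\ell$ gives the same bound with $p/\kappa+LB\sqrt p$ in place of $p+LB\sqrt p$.
\end{itemize}

\section{Conclusions}

For convex Lipschitz log-losses, averaging the predictions of the checkpoints of one private run removes the $1/\sqrt n$ term from the expected excess risk. In the worst case no weight aggregate does so, and noiseless gradient descent with the same averaging is polynomially slower. We do not know whether the factor $H$ in Theorem~\ref{thm:spread} is necessary. It is also open whether some noise schedule and weighting of the checkpoints gives the same rate with high probability, and whether the inequality survives correlated noise.

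\appendix

\section{Details for Theorem~\ref{thm:spread}}\label{app:spread}

Until the proof of part (b), we fix $D$, $z$ and batches with $hM|S_u|\le1$. Write
\[G_u(\theta)=h\sum_{i\in S_u}\nabla\ell(\theta;z_i),\qquad\phi_u(\theta)=\theta-G_u(\theta),\qquad\ell(\theta)=\ell(\theta;z).\]
The map $G_u$ is the gradient of a convex $1$-smooth function, so it is co-coercive:
\begin{equation}\label{eq:coco}
\langle G_u(\theta)-G_u(\theta'),\theta-\theta'\rangle\ge\|G_u(\theta)-G_u(\theta')\|^2 .
\end{equation}
Hence $\phi_u$ is $1$-Lipschitz, as is $\Pi_\calC$. By Cauchy--Schwarz, $\theta_t$ is a $\sigma\sqrt t$-Lipschitz function of the standard Gaussian vector $\xi=(\xi_0,\dots,\xi_{T-2})$. So $\ell(\theta_t)$ is $s$-Lipschitz in $\xi$, where
\[s=L\sigma\sqrt T,\qquad\text{and}\qquad\gamma s=\mu .\]
We use two classical facts about the standard Gaussian measure~\cite{BGL}. The \emph{Poincar\'e inequality} says that $\Var[F(\xi)]\le\E\|\nabla F(\xi)\|^2$ for Lipschitz $F$. The \emph{isoperimetric inequality} says that if a closed set has measure $\Phi(b)$, then its closed $y$-neighborhood has measure at least $\Phi(b+y)$. Here $\Phi$ is the standard normal distribution function.

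For a random variable $U$ and $a>0$, define
\[\Lambda_a(U)=\max_{\pm}\log\E\,e^{\pm a(U-\E U)}\ge0 .\]

\subsection{Steering One Run onto Another}

We begin with two helper lemmas. The first is the easy direction of the variational formula of Bou\'e and Dupuis~\cite{BD}, in discrete time.

\begin{lem}\label{lem:shift}
Let $I$ be independent of $\xi$, and let each $v_u\in\R^p$ be a bounded function of $(I,\xi_0,\dots,\xi_{u-1})$. Put $K=\frac1{2\sigma^2}\E\sum_u\|v_u\|^2$. For every Lipschitz $F$ and every $a>0$,
\[\big|\E F(\xi+v/\sigma)-\E F(\xi)\big|\le\frac{K+\Lambda_a(F(\xi))}a .\]
\end{lem}
\begin{proof}
Let $Z=\exp\big(-\sum_u\langle v_u,\xi_u\rangle/\sigma-\sum_u\|v_u\|^2/(2\sigma^2)\big)$. Under the measure with density $Z$, the conditional law of $\xi_u$ given $I$ and the earlier noise is $\calN(-v_u/\sigma,I_p)$. So under this measure $\xi+v/\sigma$ is standard Gaussian. Also $\E\log Z=-K$. For $g=\pm a(F-\E F(\xi))$, Jensen's inequality gives
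\[\log\E e^{g(\xi)}=\log\E\big[Ze^{g(\xi+v/\sigma)}\big]\ge\E g(\xi+v/\sigma)-K .\qedhere\]
\end{proof}

The second lemma describes the shifted coupling; compare~\cite{ATW,FMTT,BSA}. We keep its cost as a function of the path.

\begin{lem}\label{lem:steer}
Fix $r<t$ and starting points $X_r,Y_r$. For $r\le u<t$ and arbitrary vectors $e_u$, let
\[X_{u+1}=\Pi_\calC(\phi_u(X_u)-e_u+\sigma\xi_u),\qquad Y_{u+1}=\Pi_\calC(\phi_u(Y_u)+v_u+\sigma\xi_u),\]
where $v_u=W_u/(t-u)$ and $W_u=\phi_u(X_u)-e_u-\phi_u(Y_u)$. Put $\Delta_u=X_u-Y_u$. Then $Y_t=X_t$, and
\[\sum_{u=r}^{t-1}\|v_u\|^2\le\frac{\|\Delta_r\|^2}{t-r}+\sum_{u=r}^{t-1}\frac{\|W_u\|^2-\|\Delta_u\|^2}{t-u}.\]
\end{lem}
\begin{proof}
Let $m=t-u$. The projection is $1$-Lipschitz, so $\|\Delta_{u+1}\|\le\|W_u-v_u\|=(1-1/m)\|W_u\|$. In particular $\Delta_t=0$. Put $\Psi_u=\|\Delta_u\|^2/(t-u)$ for $u<t$, and $\Psi_t=0$. Then
\[\|v_u\|^2+\Psi_{u+1}\le\Big(\frac1{m^2}+\frac{m-1}{m^2}\Big)\|W_u\|^2=\Psi_u+\frac{\|W_u\|^2-\|\Delta_u\|^2}m .\]
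Summing over $u$ gives the claim.
\end{proof}

\subsection{Memorization Is Bounded by Fluctuation}

The next lemma is the core of the argument.

\begin{lem}\label{lem:response}
Let $a=4\gamma H$ and $\Lambda_t=\Lambda_a(\ell(\theta_t))$. Then
\[\sum_{t=0}^{T-1}\E\big[\ell(\theta_t)-\ell(\theta_t^+)\big]\le\frac2a\sum_{t=0}^{T-1}\Lambda_t+\frac{ThL^2}2 .\]
\end{lem}
\begin{proof}
For each $t\ge1$, apply Lemma~\ref{lem:steer} with $r=0$, $X_u=\theta_u^+$, $e_u=hI_u\nabla\ell(\theta_u^+)$ and $Y_0=\theta_0$. Call the steered process $Y^t$, and set $v_u=0$ for $u\ge t$. The shifts are bounded, because $\|W_u\|\le\|\Delta_u\|+hL$. Each $v_u$ depends only on $(I_0,\dots,I_u,\xi_0,\dots,\xi_{u-1})$. Let $K_t$ be their cost as defined in Lemma~\ref{lem:shift}, and put $K_0=0$.

The process $Y^t$ is the run on $D$ driven by the noise $\xi+v/\sigma$. Lemma~\ref{lem:shift} therefore gives
\begin{equation}\label{eq:dv}
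\big|\E\ell(Y^t_u)-\E\ell(\theta_u)\big|\le\frac{K_t+\Lambda_u}a\qquad(u\le t).
\end{equation}
Since $Y_u^u=\theta_u^+$ and $\theta_0^+=\theta_0$, we get for every $u$
\begin{equation}\label{eq:gap}
\E\big[\ell(\theta_u)-\ell(\theta_u^+)\big]\le\frac{K_u+\Lambda_u}a .
\end{equation}

Next we bound $K_t$. Write $\Delta=\theta_u^+-Y_u^t$ and $g=G_u(\theta_u^+)-G_u(Y_u^t)$, so that $W_u=\Delta-g-e_u$. Using~\eqref{eq:coco} and then the convexity of $\ell$,
\begin{align*}
\|W_u\|^2-\|\Delta\|^2&\le-2\langle\Delta,g\rangle+2\|g\|^2-2\langle\Delta,e_u\rangle+2\|e_u\|^2\\
&\le2hI_u\big(\langle\nabla\ell(\theta_u^+),Y_u^t-\theta_u^+\rangle+hL^2\big)\\
&\le2hI_u\big(\ell(Y_u^t)-\ell(\theta_u^+)+hL^2\big).
\end{align*}
The variable $I_u$ has mean $q$ and is independent of $(Y_u^t,\theta_u^+)$. So Lemma~\ref{lem:steer}, followed by~\eqref{eq:dv} and~\eqref{eq:gap}, gives
\[K_t\le\gamma\sum_{u<t}\frac{\E[\ell(Y_u^t)-\ell(\theta_u^+)]+hL^2}{t-u}\le\gamma\sum_{u<t}\frac1{t-u}\Big(\frac{K_t+K_u+2\Lambda_u}a+hL^2\Big).\]
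Every term on the right is nonnegative, and the array $(1/(t-u))_{u<t}$ has row and column sums at most $H$. Put $\mathbf K=\sum_tK_t<\infty$ and $\mathbf\Lambda=\sum_t\Lambda_t$. Summing over $t$,
\[\mathbf K\le\gamma H\Big(\frac{2\mathbf K+2\mathbf\Lambda}a+ThL^2\Big)=\frac{\mathbf K+\mathbf\Lambda}2+\frac{aThL^2}4 .\]
Hence $\mathbf K\le\mathbf\Lambda+aThL^2/2$. Summing~\eqref{eq:gap} over $u$ finishes the proof.
\end{proof}

\subsection{Fluctuation Is Visible Within One Run}

For random walks, the correlation bound $\sqrt{r/t}$ is due to Dembo, Kagan and Shepp~\cite{DKS}. Our proof for DP-SGD combines discrete forms of the local and reverse Poincar\'e inequalities~\cite{BGL}. Related bounds on the mutual information between Langevin iterates appear in~\cite{LMW}.

\begin{lem}\label{lem:corr}
For every Lipschitz $F:\R^p\to\R$ and every $t\in\{0,\dots,T-1\}$,
\[\Var[F(\theta_t)]\le\frac4T\sum_{r=0}^{T-1}\E\big[(F(\theta_t)-F(\theta_r))^2\big].\]
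\end{lem}
\begin{proof}
First let $r<t$. Let $g(x)$ and $w(x)$ be the mean and variance of $F(\theta_t)$ when the run is started from $x$ at time $r$. The function $g$ is Lipschitz. Apply Lemma~\ref{lem:steer} with $e_u=0$, $X_r=x'$ and $Y_r=x$. Here $\|W_u\|\le\|\Delta_u\|$, so the cost is at most $\|x-x'\|^2/(2\sigma^2(t-r))$. For fixed $x$ and $a\to0$, Lemma~\ref{lem:shift} gives
\[|g(x')-g(x)|\le\frac{\|x-x'\|^2}{2a\sigma^2(t-r)}+\frac{a\,w(x)}2+O(a^2).\]
Take $a=\lambda\|x-x'\|$, let $x'\to x$, and optimize over $\lambda>0$. This shows that
\[\limsup_{x'\to x}\frac{|g(x')-g(x)|^2}{\|x'-x\|^2}\le\frac{w(x)}{\sigma^2(t-r)}\qquad\text{for every }x .\]
Since $\theta_r$ is $\sigma\sqrt r$-Lipschitz in $\xi$, the Poincar\'e inequality gives $\Var[g(\theta_r)]\le\frac r{t-r}\E w(\theta_r)$. We also have $\Var[F(\theta_t)]=\Var[g(\theta_r)]+\E w(\theta_r)$. Hence $\Var[g(\theta_r)]\le\frac rt\Var[F(\theta_t)]$, and by Cauchy--Schwarz
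\[\Cov\big(F(\theta_t),F(\theta_r)\big)^2=\Cov\big(g(\theta_r),F(\theta_r)\big)^2\le\frac rt\Var[F(\theta_t)]\,\Var[F(\theta_r)].\]

If $\Cov(U,V)^2\le c\,\Var[U]\Var[V]$, then $\E(U-V)^2\ge\Var[U-V]\ge(1-c)\Var[U]$. The hypothesis is symmetric in $U$ and $V$. So for all $r\ne t$, in either order,
\[\E\big[(F(\theta_t)-F(\theta_r))^2\big]\ge\frac{|t-r|}{\max\{t,r\}}\Var[F(\theta_t)]\ge\frac{|t-r|}{T-1}\Var[F(\theta_t)].\]
Sum over $r$ and use $\sum_{r=0}^{T-1}|t-r|\ge(T^2-1)/4$.
\end{proof}

The last helper lemma controls large fluctuations. Let $\omega(u)=\int_0^{|u|}\min\{x,1\}\,dx$ be the Huber function.

\begin{lem}\label{lem:huber}
Let $U$ be an $s$-Lipschitz function of $\xi$ with median $0$. If $a>0$ and $as\le1/4$, then $\Lambda_a(U)\le6a^2(1+s)\,\E\,\omega(U)$.
\end{lem}
\begin{proof}
Let $N(x)=\Pr[|U|>x]$ for $x\ge0$. We claim that $N(2x)\le e^{-x^2/(2s^2)}N(x)$. The set $\{U\le x\}$ has measure $\Phi(b)$ for some $b\in[0,\infty]$, and its $(x/s)$-neighborhood lies in $\{U\le2x\}$. For $b,y\ge0$ we have $1-\Phi(b+y)\le e^{-y^2/2}(1-\Phi(b))$. Isoperimetry thus gives $\Pr[U>2x]\le e^{-x^2/(2s^2)}\Pr[U>x]$. The same holds for $-U$, which proves the claim.

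Using $\log y\le y-1$, and then $e^{ay}-1\le aye^{ay}$,
\[\Lambda_a(U)\le\E\big[e^{a|U|}-1-a|U|\big]\le a^2\int_0^\infty ye^{ay}N(y)\,dy\le4a^2\int_0^\infty xe^{2ax-x^2/(2s^2)}N(x)\,dx .\]
Now $2ax-x^2/(4s^2)\le4a^2s^2\le1/4$, and $xe^{-x^2/(4s^2)}\le\min\{x,s\}\le(1+s)\min\{x,1\}$. The lemma follows because $4e^{1/4}\le6$ and $\int_0^\infty\min\{x,1\}N(x)\,dx=\E\,\omega(U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}

\begin{proof}[Proof of part (a)]
Let $\chi(u)=\operatorname{sign}(u)\sqrt{\omega(u)}$. This function is odd, increasing and Lipschitz, and its derivative is nonincreasing in $|u|$. Its increment over an interval of given length is therefore largest when the interval is centered at $0$. Together with convexity of $\omega$, this gives
\[(\chi(u)-\chi(v))^2\le4\,\omega\Big(\frac{u-v}2\Big)\le2\,\omega(u-v)\le10\,\psi(u-v).\]
The last step holds because $\psi'(x)=\frac12\tanh(x/2)\ge\frac15\min\{x,1\}$ for $x\ge0$.

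Fix $t$. Let $m_t$ be a median of $\ell(\theta_t)$, and put $F(\theta)=\chi(\ell(\theta)-m_t)$. Then $F(\theta_t)$ has median $0$. A mean and a median differ by at most one standard deviation, so $\E F(\theta_t)^2\le2\Var[F(\theta_t)]$. By Lemma~\ref{lem:corr},
\[\E\,\omega(\ell(\theta_t)-m_t)=\E F(\theta_t)^2\le\frac{80}T\sum_{r=0}^{T-1}\E\,\psi\big(\ell(\theta_t)-\ell(\theta_r)\big).\]
Take $a=4\gamma H$. Then $as=4\mu H\le1/4$, so Lemma~\ref{lem:huber} gives $\frac1T\sum_t\Lambda_t\le480a^2(1+s)\E[J(z)]$. By Lemma~\ref{lem:response}, the average memorization is at most
\[960\,a(1+s)\,\E[J(z)]+\frac{hL^2}2=3840\,(\gamma+\mu)H\,\E[J(z)]+\frac{hL^2}2 .\qedhere\]
\end{proof}

\begin{proof}[Proof of part (b)]
Condition on the batches $S_t$, which are independent of $\xi$ and of the $I_t$. Suppose first that every batch has size at most $b_*$. Then part (a) applies, and its coefficient of $\E[J(z)]$ is at most $1$. So the right side of~\eqref{eq:jensen} has conditional mean at most that of $\frac1T\sum_t\ell(\theta_t^+;z)+hL^2/2$.

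For arbitrary batches, each step increases $\|\theta_t-\theta_t^+\|$ by at most $(2n+1)hL$. So the right side of~\eqref{eq:jensen} never exceeds $\frac1T\sum_t\ell(\theta_t^+;z)$ by more than $3nThL^2$. If $b_*=n$, no batch is larger than $b_*$. Otherwise we use the Chernoff bound $\Pr[|S_t|\ge k]\le2^{-k}$, valid for $k\ge6qn$. It shows that some batch is larger than $b_*$ with probability at most $1/(3nT)$. This event therefore adds at most $hL^2$.
\end{proof}

\section{Details and Extensions for Theorem~\ref{thm:main}}\label{app:rates}

\subsection{Smooth Losses, Minibatches and Effective Dimension}

Fix $T\ge2$, $q\ge1/n$ and $B,d>0$. For a chosen value of $\mu>0$, set
\begin{equation}\label{eq:tuning}
\tau=\frac{n\mu B}{L\sqrt d},\qquad h=\frac\tau{qnT},\qquad\sigma=\frac B{\sqrt{dT}} .
\end{equation}
These values agree with the definition of $\mu$ in~\eqref{eq:params}, and they give $\gamma=\mu\sqrt d/(LB)$. The noise condition of Theorem~\ref{thm:spread}(b) therefore reads
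\[\mu\le\mu_*:=\frac1{4000H\,(1+\sqrt d/(LB))}.\]
We call $d$ \emph{admissible} for $P$ and $\theta^*$ in either of two cases:
\begin{enumerate}[(i)]
\item $d=p$.
\item $\calC=\R^p$, and there is a positive semidefinite matrix $A$, with eigenvalues $\lambda_j$, such that $\sum_j\min\{1,\tau\lambda_j\}\le d$ and
\[\calL(\theta^*+u;P)\le\calL(\theta^*;P)+\langle\nabla\calL(\theta^*;P),u\rangle+\tfrac12u^\top Au\qquad\text{for all }u .\]
\end{enumerate}
Case (ii) follows the observation of~\cite{SSTT,Li} that noise in nearly flat directions does little harm.

\begin{thm}\label{thm:general}
Suppose that the loss is $M$-smooth, and run Algorithm~\ref{alg} with the parameters~\eqref{eq:tuning}. Assume that $\mu\le\mu_*$, $T\ge n^2\mu^2/d$ and $hMb_*\le1$. Let $\theta^*\in\calC$ satisfy $\|\theta^*-\theta_0\|\le B$, and let $d$ be admissible. Then
\[\E\big[\calL(f^\OPA;P)\big]-\calL(\theta^*;P)\le\frac{4LB\sqrt d}{n\mu}.\]
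In particular, if $\mu=\min\{\mu_0,\mu_*\}$ for a privacy target $\mu_0$, the right side is at most
\[\frac{4LB\sqrt d}{n\mu_0}+\frac{16000\,H\,(d+LB\sqrt d)}n .\]
\end{thm}

The condition $hMb_*\le1$ holds as soon as $T\ge M\tau\max\{6,\log_2(3nT^2)\}$.

\begin{proof}
Let $\alpha=B^2/\tau=LB\sqrt d/(n\mu)$. The assumptions on $q$ and $T$ give
\begin{equation}\label{eq:small}
hL^2\le hqnL^2=\tau L^2/T\le\alpha .
\end{equation}
Draw $z\sim P$ independently of $D$. The run~\eqref{eq:plus} treats the $n+1$ examples of $D^+$ symmetrically, so $\E\,\ell(\theta_t^+;z)=\E\,\calL(\theta_t^+;D^+)$. Theorem~\ref{thm:spread}(b) gives
\begin{equation}\label{eq:testtrain}
\E\,\calL(f^\OPA;P)\le\frac1T\sum_{t=0}^{T-1}\E\,\calL(\theta_t^+;D^+)+\frac32\alpha .
\end{equation}

It remains to bound the training loss. In case (i), let $Q=0$ and $A=0$. In case (ii), let $Q$ be the orthogonal projection onto the eigenvectors of $A$ with $\tau\lambda_j<1$. Put $k=p-\operatorname{rank}Q$. In both cases $k+\tau\operatorname{tr}(QA)\le d$. Define the moving comparator $u_t=\theta^*+\sigma Q\sum_{r<t}\xi_r$. It lies in $\calC$ and is independent of $D^+$, so
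\begin{equation}\label{eq:comp}
\E\,\calL(u_t;D^+)=\E\,\calL(u_t;P)\le\calL(\theta^*;P)+\tfrac12\sigma^2T\operatorname{tr}(QA).
\end{equation}

Let $\eta^+=hq(n+1)$. Given the past, the gradient term in~\eqref{eq:plus} has mean $\eta^+\nabla\calL(\theta_t^+;D^+)$. Its second moment is at most $\eta^+hL^2(1+qn)$, because the squared batch size has mean $q(n+1)(1+qn)$. By convexity and nonexpansiveness of the projection,
\[\E\|\theta^+_{t+1}-u_{t+1}\|^2\le\E\|\theta_t^+-u_t\|^2-2\eta^+\E\big[\calL(\theta_t^+;D^+)-\calL(u_t;D^+)\big]+\eta^+hL^2(1+qn)+\sigma^2k .\]
Sum this over $t=0,\dots,T-1$, continuing the run for one more step in the analysis. Using $\eta^+T\ge\tau$, \eqref{eq:comp}, $\sigma^2Td=B^2$ and~\eqref{eq:small},
\[\frac1T\sum_{t=0}^{T-1}\E\,\calL(\theta_t^+;D^+)-\calL(\theta^*;P)\le\frac{B^2+\sigma^2T(k+\tau\operatorname{tr}(QA))}{2\tau}+\frac{hL^2(1+qn)}2\le2\alpha .\]
Together with~\eqref{eq:testtrain}, this bounds the excess risk by $4\alpha$. The second claim follows from $1/\mu\le1/\mu_0+1/\mu_*$.
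\end{proof}

As an example, take unconstrained logistic regression with $B=1$ and constant $\mu_0$. The quadratic upper bound in (ii) holds with $A=\E[xx^\top]/4$. Suppose that $\lambda_j\le j^{-\beta}$ for some fixed $\beta>1$, so that $\sum_j\min\{1,\tau\lambda_j\}\le\frac\beta{\beta-1}\tau^{1/\beta}$. Since $\mu\le\mu_*$ implies $\tau\le n/(Hd)$, the value $d=\frac\beta{\beta-1}(n/H)^{1/(\beta+1)}$ is admissible. With $T$ polynomial in $n$, the expected excess risk is $O(((\log n)/n)^{\beta/(\beta+1)})$, in any dimension and for any labels.

\subsection{Proof of Theorem~\ref{thm:main}}

We compare DP-GD with a smoothed run that exists only in the analysis. The comparison is the standard one for non-smooth stability~\cite{BFTT,BFGT}.

Take $q=1$, $d=p$, $T=n^4$ and $\mu=\min\{\sqrt{\rho/2},\mu_*\}$ in~\eqref{eq:tuning}. The run is $\rho$-zCDP by Section~\ref{sec:prelim}. Let $\eta=hn=\tau/T$, and let
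\[\tilde\ell(\theta;z)=\min_u\Big\{\ell(u;z)+\frac{\|u-\theta\|^2}{2\eta}\Big\}\]
be the Moreau envelope. It is convex, $L$-Lipschitz and $(1/\eta)$-smooth, and $\tilde\ell\le\ell\le\tilde\ell+\eta L^2/2$. Let $\tilde\theta_t$ be the run on $\tilde\ell$ with the same noise. We have $b_*=n$ and $hn/\eta=1$, so Theorem~\ref{thm:general} applies to this run. Since $\tilde\ell\le\ell$, its expected OPA risk, computed with $\tilde\ell$, is at most $\calL(\theta^*;P)+4\alpha$, where $\alpha=LB\sqrt p/(n\mu)$.

Let $g_t$ and $\tilde g_t$ be the average (sub)gradients used by the two runs. Adding the two subgradient inequalities gives $\langle g_t-\tilde g_t,\theta_t-\tilde\theta_t\rangle\ge-\eta L^2/2$. Also $\|g_t-\tilde g_t\|\le2L$. So each step increases $\|\theta_t-\tilde\theta_t\|^2$ by at most $5\eta^2L^2$. For all $t$ and $z$ it follows that
\[\ell(\theta_t;z)-\tilde\ell(\tilde\theta_t;z)\le\sqrt{5T}\,\eta L^2+\frac{\eta L^2}2\le\frac{3\tau L^2}{\sqrt T}=\frac{3n^2\mu^2}{p\sqrt T}\,\alpha\le\alpha .\]
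Raising each checkpoint loss by at most $\alpha$ raises either side of~\eqref{eq:jensen} by at most $\alpha$. The expected excess risk is therefore at most
\[5\alpha\le\frac{5\sqrt2\,LB\sqrt p}{n\sqrt\rho}+\frac{20000\,(1+4\log n)(p+LB\sqrt p)}n ,\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The auxiliary symbols in each subsection are local to it.

\subsection{Part (a): Single Models}

Let
\[b=\frac B{36},\qquad w=\frac1{1+(1+e)b}\in\Big[\frac1{5b},\frac1{3b}\Big],\qquad\zeta=\frac12\sqrt{\frac bn}\le\frac12 .\]
For $v\in\{\pm1\}$, define $P_v$ as follows. The label is always $1$. The feature is $(\frac1{2b},0)$ with probability $1-w$, and $-\frac12(1,\pm1)$ with probability $w(1\pm v\zeta)/2$. Write $\theta=(2a,2u)$ and $\varphi(m)=\log(1+e^{-m})$. Since $\varphi(-m)=m+\varphi(m)$,
\[\calL(\theta;P_v)=g(a)+wv\zeta u+\frac w2\sum_\pm(1\pm v\zeta)\,\varphi(a\pm u),\qquad g(a)=(1-w)\varphi(a/b)+wa .\]
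The choice of $w$ makes $a=b$ the minimizer of the convex function $g$. So the risk is at least $g(b)$ whenever $vu\ge0$. At $(a,u)=(b,-vb/2)$, the risk is at most
\[g(b)-\frac{w\zeta b}2+we^{-b/2}\le g(b)-\frac{w\zeta b}4,\]
because $b\ge\max\{4,\log n\}$ implies $e^{-b/2}\le n^{-1/2}\le\zeta b/4$. Hence every $\theta$ with $vu\ge0$ has excess risk at least $w\zeta b/4$.

Next we check that no $\theta\in\R^2$ has negative excess risk. Suppose that $\calL(\theta;P_v)\le\calL(0;P_v)=\log2$. From $\varphi(-m)\ge\max\{m,0\}$ we get $\frac w4(a+|u|)\le\log2$ and $-(1-w)a/b\le\log2$. So $a+|u|\le14b$ and $-a\le2b$. This gives $\|\theta\|\le2(|a|+|u|)\le36b=B$. The global minimum is therefore attained in the ball.

Finally, ${\rm KL}(P_1\|P_{-1})=w\zeta\log\frac{1+\zeta}{1-\zeta}\le4w\zeta^2\le\frac1{3n}$. By Pinsker's inequality, the two laws of $D$ are within total variation distance $1/2$. So for some $v$, the output satisfies $vu\ge0$ with probability at least $1/4$. Its expected excess risk is then at least $w\zeta b/16\ge\zeta/80=\frac1{960}\sqrt{B/n}$. \qed

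\subsection{Part (b): OPA Without Noise}

The feature is a number $\kappa\in(0,1]$, and the label is $y\in\{-1,0,1\}$. The model is
\[f_\theta(0|\kappa)=e^{-A(\theta)},\qquad f_\theta(\pm1|\kappa)=\frac\kappa2\,e^{\pm\theta-A(\theta)},\qquad A(\theta)=\log(1+\kappa\cosh\theta).\]
The loss equals $A(\theta)-y\theta$ plus a term that does not depend on $\theta$. The derivatives $A'$ and $A''$ are the mean and variance of $y$ under $f_\theta$, so $L=2$ and $M=1$. We have $A'(0)=0$, and on $[-1,1]$
\[\frac\kappa7\le A''(\theta)=\frac{\kappa\cosh\theta+\kappa^2}{(1+\kappa\cosh\theta)^2}\le3\kappa .\]
Let $\eta=hn\le1$ and $\tau=\eta T$. In both distributions below $\kappa$ is constant. The update is then $\theta_{t+1}=\Pi_\calC(\theta_t-\eta(A'(\theta_t)-\bar y))$, where $\bar y$ is the mean label in $D$.

\mypar{Short runs} Suppose that $\tau<10^4n^{2/3}$. Let $\kappa=1/(20\max\{\tau,1\})$, and draw $y$ from $f_1(\cdot|\kappa)$. The excess risk of OPA is ${\rm KL}(f_1\|f^\OPA)\ge0$. Since $\E|\bar y|\le\Pr[y\ne0]\le2\kappa$, we have $|\bar y|\le4\kappa$ with probability at least $1/2$. On this event $|\theta_t|\le7\kappa\tau\le1/2$ for all $t$, and therefore $f^\OPA(-1|\kappa)\ge e^{1/2}f_1(-1|\kappa)$. Also $f_1(-1|\kappa)\ge\kappa/6$. The inequality ${\rm KL}(f\|f')\ge\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2$ now shows that the expected excess risk is at least $(e^{1/4}-1)^2\kappa/12=\Omega(n^{-2/3})$.

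\mypar{Long runs} Suppose that $\tau\ge10^4n^{2/3}$. Let $\kappa=n^{-1/3}$, so that $\kappa^2\tau\ge10^4$, and let $y$ be uniform on $\{\pm1\}$. The best parameter is $0$, and any $\theta\in\calC$ has excess risk $A(\theta)-A(0)\ge\kappa\theta^2/14$. Let $\hat\theta$ minimize $A(\theta)-\bar y\theta$ on $\calC$. The update fixes $\hat\theta$ and is $(1-\eta\kappa/7)$-Lipschitz on $\calC$. Hence
\[V:=\frac1T\sum_t(\theta_t-\hat\theta)^2\le\frac{7\hat\theta^2}{\kappa\tau}.\]
On any test example, the checkpoint losses lie within $4$ of their mean and have empirical variance at most $4V$. Since $e^x\le1+x+4x^2$ for $|x|\le4$, the loss of OPA is at least the mean checkpoint loss minus $16V$. Also $\frac1T\sum_t\theta_t^2\ge\hat\theta^2/2-V$. So for every dataset, the excess risk is at least
\[\frac\kappa{14}\Big(\frac{\hat\theta^2}2-V\Big)-16V\ge\kappa\hat\theta^2\Big(\frac1{28}-\frac{113}{\kappa^2\tau}\Big)\ge\frac{\kappa\hat\theta^2}{56}.\]
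We have $|\hat\theta|\ge\min\{1,|\bar y|/(3\kappa)\}$. The Paley--Zygmund inequality gives $\bar y^2\ge1/(2n)$ with probability at least $1/12$. On that event $\hat\theta^2\ge1/(18n\kappa^2)$. The expected excess risk is therefore $\Omega(1/(n\kappa))=\Omega(n^{-2/3})$. \qed

\subsection{Part (c): All Private Predictors}

Let $a=B/\sqrt p\le1$ and
\[w=\min\Big\{1,\ \max\Big\{\frac p{na^2},\ \frac p{na\sqrt\rho}\Big\}\Big\}.\]
For $v\in\{\pm1\}^p$, define $P_v$ as follows. The feature equals each standard basis vector $\mathbf e_j$ with probability $w/p$, and is $0$ otherwise. The label follows the logistic model with parameter $av$, which has norm $B$. Thus $\Pr[y=1|\mathbf e_j]=\frac12+v_j\Delta$, where $\Delta=\frac12\tanh(a/2)\in[a/5,a/4]$.

Given an output $f$, put $\hat v_j=1$ if $f(1|\mathbf e_j)\ge1/2$, and $\hat v_j=-1$ otherwise. The excess risk of $f$ is an average of KL divergences. By Pinsker's inequality, it is at least $2\Delta^2\frac wp\,|\{j:\hat v_j\ne v_j\}|$.

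Let $v$ and $v'$ differ in one coordinate. We claim that the two output distributions are within total variation distance $1/2$. There are two cases.
\begin{itemize}
\item If $w\le p/(na^2)$, then ${\rm KL}(P_v\|P_{v'})=2\Delta aw/p\le1/(2n)$. The claim follows from Pinsker's inequality.
\item Otherwise $w\le p/(na\sqrt\rho)$. Couple the two datasets so that on average they differ in $2\Delta wn/p\le1/(2\sqrt\rho)$ examples. By zCDP and Pinsker's inequality, replacing one example moves the output distribution by at most $\sqrt\rho$ in total variation. The claim follows from the triangle inequality.
\end{itemize}
For uniformly random $v$, each $\hat v_j$ is therefore wrong with probability at least $1/4$. So for some $v$ the expected excess risk is at least $w\Delta^2/2\ge wa^2/50$, which is the stated bound. \qed

\end{document}
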